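# Hidden Markov Model Sensor Scheduling With Piecewise Linear Concave Costs: A Direct Proof of the Finite Representation Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—A finite-state Markov chain is tracked over a finite horizon by reading one of several finite-alphabet sensors at each step. Krishnamurthy (2002) showed that if the estimation cost is a minimum of finitely many linear functions of the information state, then so is the optimal expected cost. We prove this with a single inequality. Starting from the scheduling problem itself, the proof needs no filter recursion, no Bellman equation and no induction on the horizon. It merges two known ideas, policy enumeration and prediction actions, on one finite sample space shared by all schedules. The same argument covers non-Markov finite-state signals and limits on sensor usage.**

***Index Terms*—Hidden Markov models, partially observed Markov decision processes, piecewise linear value function, sensor scheduling.**

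## I. INTRODUCTION

A tracker that can read only one sensor at a time must weigh the price of each reading against the accuracy it buys. When the signal is a hidden Markov model (HMM), the best achievable cost depends on the current distribution of the state, which ranges over a continuum. Exact scheduling therefore hinges on one question: *Does the optimal cost have a finite description?*

The main theorem of Krishnamurthy [1, Th. 3.1] says that it does, provided that the horizon and alphabets are finite and the estimation cost is piecewise linear and concave. The route taken there passes through the HMM filter and Bellman's recursion. A backward induction then cancels the filter's normalization and uses the closure of piecewise linear concave functions under sums and minima.

This paper makes the following contributions.

1) Section III-A proves the theorem under the hypotheses of [1] without any of these steps. The only probabilistic tools are the law of total probability and the smoothing property of conditional expectation.
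2) The proof does not use the Markov property. It applies unchanged to other finite-state signals, and to constraints on the schedule that do not involve the prior.
3) Section III-B uses the same formulation to bound the effect of approximating a quadratic cost, and to recover an exactly optimal schedule for a fixed prior.

*Limitations:* The theorem is not new, and neither are the separate ideas in its proof. The simplification lies in how little the proof needs. If Bellman's recursion is granted in advance, the inductive proof also takes only a few lines, and ours is not appreciably shorter. We offer no faster algorithm.

*Existing Works:* For linear costs, the finite representation is due to Smallwood and Sondik [2]. The shortest inductive proofs that we know are in [3, Sec. 2.4.1] and, using positive homogeneity, in [4, Sec. IV]. Belief-dependent costs are treated by dynamic programming in [1] and [5].

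The route closest to ours has two stages. First, a piecewise linear cost is made linear by adding "prediction actions" [6], and an equivalence theorem shows that the two control problems have the same value [7, Sec. 5]; see also [8]. Second, the finitely many policy trees of the new problem are enumerated, each having a recursively computed linear value [9]. We borrow both ideas, but one conditioning step replaces the second control problem, the equivalence theorem and the recursion on trees. The view of a concave uncertainty measure as a Bayes risk is classical [10]. Drawing all sensor outcomes in advance is a standard device, used for example in [11].

## II. SIGNAL MODEL AND PROBLEM FORMULATION

### *A. Sensors and Schedules*

Fix a horizon $N$ and a starting time $k\in\{0,\dots,N\}$. Let $X_k,\dots,X_N$ be a Markov chain with transition matrix $A$ on the unit vectors $e_1,\dots,e_S$ of $\mathbb R^S$. The law $\pi$ of $X_k$ belongs to the probability simplex $\mathcal P$. A prime denotes transposition.

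At each time $t=k+1,\dots,N$, every sensor $l\in\{1,\dots,L\}$ produces a reading $y_t(l)\in\{1,\dots,M_l\}$. Given the state path, the readings are independent, and $y_t(l)=m$ has probability $b_i(l,m)$ when $X_t=e_i$. Only the selected reading is seen or paid for, so including the others does not alter the problem.

Let $\Omega$ be the finite set of all sequences of states and readings. Its law depends on $\pi$ but not on which sensors are read. Conditioning on $X_k$ gives, for every function $Z:\Omega\to\mathbb R$,

$$
\mathbb E_\pi\{Z\}=\sum_{i=1}^S\pi(i)\,\mathbb E_{e_i}\{Z\}. \tag{1}
$$

A *schedule* $\mu$ selects the sensors $u_{t+1}=\mu_{t+1}(Y_t)$ for $k\le t<N$. Here $Y_t$ lists the pairs $(u_s,y_s(u_s))$ for $k<s\le t$, and $Y_k$ is empty. There are finitely many schedules. Each one makes $u_{t+1}$ and $Y_t$ functions on $\Omega$ that do not involve $\pi$.

### *B. Cost Function*

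The *information state* is $\pi_t=\mathbb E_\pi\{X_t\mid Y_t\}$. On histories of probability zero, give it any value in $\mathcal P$. The cost of one stage is

$$
C_t(\pi,u)=\alpha_t(u)\,h(\pi)+c_t(u)'\pi ,
$$

where $\alpha_t(u)\ge0$ is a weight, $c_t(u)\in\mathbb R^S$ lists the usage costs, and $h:\mathcal P\to\mathbb R$ is the estimation cost. In [1], $h(\pi)=\sum_i\pi(i)\|e_i-\pi\|_D$ for a distance function $D$. To include the terminal cost $\alpha_Nh(\pi_N)$, put $u_{N+1}=1$, $\alpha_N(\cdot)=\alpha_N$ and $c_N(\cdot)=0$. The cost of a schedule and the *value function* are

$$
J_\mu(\pi)=\mathbb E_\pi\Big\{\sum_{t=k}^N C_t(\pi_t,u_{t+1})\Big\},\qquad J_k(\pi)=\min_\mu J_\mu(\pi). \tag{2}
$$

This is the problem posed in [1, Sec. II-A], started at time $k$.

### *C. Relation to Dynamic Programming*

In [1, Sec. II-D], $J_k$ is written as a minimum over rules $u_{t+1}=\mu_{t+1}(\pi_t)$ and as the solution of Bellman's recursion. Both descriptions agree with (2). This standard fact precedes the proof in [1] and is not used in ours. We verify it only to confirm that the two theorems concern the same function.

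Put $B(u,m)=\operatorname{diag}(b_1(u,m),\dots,b_S(u,m))$ and $\sigma(\pi,u,m)=\mathbf 1'B(u,m)A'\pi$. The recursion is $V_N=\alpha_Nh$ and

$$
V_t(\pi)=\min_u\Big[C_t(\pi,u)+\sum_{m}\sigma(\pi,u,m)\,V_{t+1}\Big(\frac{B(u,m)A'\pi}{\sigma(\pi,u,m)}\Big)\Big], \tag{3}
$$

where terms with $\sigma=0$ are omitted. By Bayes' rule, the sum in (3), evaluated at $(\pi_t,u_{t+1})$, equals $\mathbb E_\pi\{V_{t+1}(\pi_{t+1})\mid Y_t\}$. Every schedule therefore satisfies

$$
\mathbb E_\pi\{V_t(\pi_t)\}\le\mathbb E_\pi\{C_t(\pi_t,u_{t+1})+V_{t+1}(\pi_{t+1})\},
$$

with equality when $u_{t+1}$ attains the minimum in (3) at $\pi_t$. Summing over $k\le t<N$ gives $V_k\le J_\mu$, with equality for a rule that depends only on $t$ and $\pi_t$. Hence the three descriptions agree.

## III. FINITE REPRESENTATION OF THE VALUE FUNCTION

### *A. Piecewise Linear Concave Cost*

As in [1, eq. (12)], assume that there are vectors $\bar g_1,\dots,\bar g_R\in\mathbb R^S$ with

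$$
h(\pi)=\min_{1\le r\le R}\bar g_r'\pi,\qquad \pi\in\mathcal P. \tag{4}
$$

For example, $\bar g_r=\mathbf 1-e_r$ gives the error probability of the best guess $r$ of the state. The proof treats $r$ as a guess for every cost of the form (4).

*Theorem 3.1:* In the model of Section II, suppose that (4) holds. Then for each $k$ there is a finite set $\Gamma_k\subset\mathbb R^S$ such that

$$
J_k(\pi)=\min_{\gamma\in\Gamma_k}\gamma'\pi\qquad\text{for all }\pi\in\mathcal P. \tag{5}
$$

In particular, $J_k$ is piecewise linear and concave.

*Proof:* Choose any schedule $\mu$ and any guesses $r_t\in\{1,\dots,R\}$ that are functions of $Y_t$, and form

$$
Z=\sum_{t=k}^N\big[\alpha_t(u_{t+1})\,\bar g_{r_t}+c_t(u_{t+1})\big]'X_t .
$$

These choices produce a finite family of functions $Z$ on $\Omega$, the same family for every $\pi$. The bracket is a function of $Y_t$, so smoothing replaces $X_t$ by $\pi_t$. By (4),

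$$
\mathbb E_\pi\{Z\}=\mathbb E_\pi\Big\{\sum_{t=k}^N\big[\alpha_t(u_{t+1})\,\bar g_{r_t}+c_t(u_{t+1})\big]'\pi_t\Big\}\ \ge\ J_\mu(\pi).
$$

Equality holds when each $r_t$ minimizes $\bar g_r'\pi_t$, and this choice is allowed because $\pi_t$ is a function of $Y_t$. Thus $J_k(\pi)=\min_Z\mathbb E_\pi\{Z\}$. By (1), this is (5) with $\Gamma_k$ the set of vectors $(\mathbb E_{e_1}\{Z\},\dots,\mathbb E_{e_S}\{Z\})'$. □

*Remarks:*

1) The word "convex" in [1, Th. 3.1] refers to the form (5), which is concave in the usual terminology. Hypothesis (4) cannot be weakened when $\alpha_N>0$, since $J_N=\alpha_Nh$. The vectors $\bar g_r$ may depend on the time and the sensor without any change to the proof.
2) The proof also yields an optimal scheduler. If $Z$ attains the minimum at $\pi$, its schedule satisfies $J_\mu(\pi)\le\mathbb E_\pi\{Z\}=J_k(\pi)$. So it suffices to store with each vector of $\Gamma_k$ the first sensor of a schedule that produces it.
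3) The only property of the law on $\Omega$ that was used is (1). The theorem therefore holds for (2) whenever the conditional law of the states and readings given $X_k$ does not depend on $\pi$. The signal may be non-Markov and the noise correlated in time, although (3) is then generally invalid.
4) The minimum in (2) may be restricted to any nonempty set of schedules that does not depend on $\pi$. This covers a bound on the number of remaining uses of a sensor, for which [1, Sec. IV-B] enlarges the state space.

### *B. Approximation of Quadratic Costs*

The cost $h(\pi)=1-\pi'\pi$ does not satisfy (4) when $S\ge2$, but it can be approximated by costs that do. Write $J^f_\mu$ and $J^f_k$ for the quantities in (2) with $h$ replaced by $f$, and let $W=\sum_{t=k}^N\max_u\alpha_t(u)$.

*Theorem 3.2:* In the model of Section II, let $h$ and $f$ be real functions on $\mathcal P$ with $|h-f|\le\epsilon$.

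i) We have $|J_k-J_k^f|\le\epsilon W$. If $f\le h$, then $J_k^f\le J_k$. If $f\ge h$, then $J^f_k\ge J_k$.

ii) Fix $\pi$, and let $\Delta(\pi)$ be the least positive value of $J_\mu(\pi)-J_k(\pi)$, or $\infty$ if there is none. If $2\epsilon W<\Delta(\pi)$, every schedule that is optimal for $f$ at $\pi$ is optimal for $h$ at $\pi$.

*Proof:* For a fixed schedule, the information states do not depend on the cost. Hence

$$
J_\mu(\pi)-J^f_\mu(\pi)=\mathbb E_\pi\Big\{\sum_{t=k}^N\alpha_t(u_{t+1})\,(h-f)(\pi_t)\Big\}.
$$

This has modulus at most $\epsilon W$, and it has the sign of $h-f$ when that sign is constant. Minimizing over $\mu$ gives i). If $\mu$ is optimal for $f$ at $\pi$, then $J_\mu(\pi)\le J_k^f(\pi)+\epsilon W\le J_k(\pi)+2\epsilon W$, which gives ii). □

Since there are finitely many schedules, $\Delta(\pi)>0$. For $h(\pi)=1-\pi'\pi$, the following standard approximations satisfy (4) and make $\epsilon$ arbitrarily small.

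*Tangents:* For a finite nonempty set $Q\subset\mathcal P$, take

$$
f(\pi)=\min_{q\in Q}\big[(1+q'q)\mathbf 1-2q\big]'\pi=h(\pi)+\min_{q\in Q}\|\pi-q\|_2^2 .
$$

*Chords:* For an integer $I\ge1$, the functions $\ell_j(x)=x^2+(x-\frac jI)(\frac{j+1}I-x)$ are affine. Take

$$
f(\pi)=1-\sum_{i=1}^S\max_{0\le j<I}\ell_j(\pi(i)).
$$

This is a minimum of $I^S$ affine functions, and affine functions are linear on $\mathcal P$. On $[0,1]$ we have $0\le\max_j\ell_j(x)-x^2\le1/(4I^2)$, so $0\le h-f\le S/(4I^2)$.

Theorem 3.2 is the counterpart of [1, Ths. 3.4 and 3.5]. Its error bound includes the weights $\alpha_t$, which are absent from [1, eq. (27)], and we do not claim the constant printed there. The threshold in ii) depends on the prior.

## IV. CONCLUSIONS

With a finite horizon, finite alphabets and an estimation cost of the form (4), sensor scheduling amounts to choosing one of finitely many random losses on a fixed sample space. Each loss has an expectation that is linear in the prior, and the finite representation follows. Dynamic programming remains useful for computing the representation, but it is not needed to show that one exists.
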